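# Neighborliness meets the Reduced System: A Direct Proof for Perturbed TomoPIV Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petra and Schnörr showed that the columns of a nonnegative perturbation of the TomoPIV measurement matrix, with unchanged zero pattern and spark $\tilde\sigma$, span together with the origin an outwardly $(\tilde\sigma/3-1)$-neighborly polytope. We prove this in a few lines: one explicit hyperplane cuts out a simplex that contains the prescribed columns. Neither a null space condition nor the Donoho–Tanner theorem is needed. The proof yields outward $k$-neighborliness for every nonnegative matrix with at most $\ell$ nonzero entries per column and spark at least $\ell k+2$. For the zero pattern of three orthogonal projections, a separate count shows that spark at least $3k+1$ suffices.

**AMS Subject Classifications:** 52B05, 65F22, 68U10

**Keywords:** compressed sensing, neighborly polytopes, spark, positivity constraints, TomoPIV

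## 1 Introduction

### 1.1 TomoPIV

In *Tomographic Particle Image Velocimetry (TomoPIV)*, particles suspended in a fluid are to be located from a few camera images. Petra and Schnörr [4] study a model with $d^3$ voxels, $d\ge3$, viewed along the $3d^2$ axis-parallel rays. Its measurement matrix is

$$A=\begin{pmatrix}\mathbf 1_d^\top\otimes I_d\otimes I_d\\ I_d\otimes\mathbf 1_d^\top\otimes I_d\\ I_d\otimes I_d\otimes\mathbf 1_d^\top\end{pmatrix}. \tag{1}$$

Rows correspond to rays and columns to voxels, so each column has three nonzero entries. By a *perturbed matrix* we mean any nonnegative $\tilde A$ with the same zero pattern as $A$. The perturbation need not be small or random.

The main theoretical guarantee of [4] is the following.

**Theorem 1.1.** [4, Thm. 6.2] *Let $\tilde A$ be a perturbed matrix with spark $\tilde\sigma$. Then $\operatorname{conv}\{\tilde A_{\bullet,1},\dots,\tilde A_{\bullet,d^3},0\}$ is outwardly $k$-neighborly for every positive integer $k\le\tilde\sigma/3-1$.*

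### 1.2 Compressed Sensing

Donoho and Tanner [1] characterized the recovery of sparse nonnegative vectors by linear programming in terms of outward neighborliness. The proof of Theorem 1.1 in [4] reaches the polytope through this characterization, in four steps:

1. The positive and the negative part of a null vector meet the same rows.
2. A lower bound on the number of these rows forces many negative entries.
3. A null space criterion turns this into uniqueness of sparse nonnegative solutions.
4. The theorem of [1] turns uniqueness into neighborliness.

Khajehnejad, Dimakis, Xu and Hassibi [2, Lem. 3.3, Thms. 3.3, 3.4] take the same route for arbitrary left degree, with an expansion lemma in step 2. Wang, Xu and Tang [6, Thm. 4] give a related result for expanders. In [5, Thms. 2.2, 3.2, Rem. 3.1] the bound is stated for nonnegative matrices with $\ell$ nonzero entries per column and spark $\sigma$, in a form equivalent to $\ell k\le\sigma-2$.

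The idea closest to ours is the *reduced system*, obtained by deleting all zero measurements and all columns that meet them, see [4, Prop. 2.1, Rem. 2.1] and [5, Sect. 5.1]. The fast recovery algorithm of [2] rests on this system being overdetermined and of full rank. We claim neither the reduction nor this rank property as new. Our point is that the reduced system describes a *face* of the polytope, and that this face is a simplex. Neighborliness can then be read off without passing through any recovery statement.

### 1.3 Contribution and Organization

Section 2.1 contains the complete proof of Theorem 1.1, in the general range $\ell k\le\sigma-2$. A supporting hyperplane and a dimension count replace the four steps above. Beyond linear algebra, the proof uses only that a face of a face is a face, and Remark 2.1 makes this step explicit too. In Section 2.2, unique recovery and the null space bound, which were intermediate steps before, follow as by-products.

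Section 3 is a supplement and is not needed for Theorem 1.1. It shows that for perturbed matrices the number $\tilde\sigma/3-1$ may be rounded up.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, and call a vector $k$-sparse if it has at most $k$ nonzero entries. For $B\in\mathbb R^{m\times n}$ with columns $B_{\bullet,j}$ and for $S\subseteq[n]$, we put

$$P(B)=\operatorname{conv}\{B_{\bullet,1},\dots,B_{\bullet,n},0\},\qquad \mathcal N(S)=\bigcup_{j\in S}\operatorname{supp}(B_{\bullet,j}).$$

The *spark* of $B$ is the least number of linearly dependent columns, or $\infty$ if all columns are independent. A polytope counts as a face of itself. It is *outwardly $k$-neighborly* if any $k$ of its vertices other than $0$ span a $(k-1)$-dimensional face.

## 2 Neighborly Polytopes

### 2.1 The Reduced System is a Simplex

**Theorem 2.1.** *Let $B\in\mathbb R^{m\times n}$ be nonnegative with at most $\ell$ nonzero entries per column, and let $k\ge0$ be an integer with $\ell k\le\operatorname{spark}(B)-2$. Then for every $S\subseteq[n]$ with $|S|\le k$, the columns indexed by $S$ are the vertices of an $(|S|-1)$-dimensional face of $P(B)$. In particular, $P(B)$ is outwardly $k$-neighborly.*

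*Proof.* Put

$$f(y)=\sum_{i\notin\mathcal N(S)}y_i,\qquad T=\{j\in[n]\mid f(B_{\bullet,j})=0\}\supseteq S. \tag{2}$$

Since $B$ is nonnegative, $f\ge0$ on $P(B)$. Hence its zero set in $P(B)$,

$$F=\operatorname{conv}\big(\{0\}\cup\{B_{\bullet,j}\mid j\in T\}\big),$$

is a face. The columns indexed by $T$ vanish outside $\mathcal N(S)$, so their rank $r$ is at most $\ell k$. They are linearly independent: otherwise a basis chosen among them, together with one further column, would give $r+1<\operatorname{spark}(B)$ dependent columns. Thus $F$ is a simplex whose vertices are $0$ and these columns. The vertices indexed by $S$ span a face of $F$, and hence of $P(B)$. □

*Proof of Theorem 1.1.* If $k\le\tilde\sigma/3-1$, then $3k\le\tilde\sigma-3$. Apply Theorem 2.1 with $B=\tilde A$ and $\ell=3$. □

*Remark 2.1.* For $S\ne\emptyset$, a hyperplane exposing the last face can be written down. By independence, there is a linear form $g$ that equals $1$ on the columns in $S$ and $0$ on those in $T\setminus S$. Since $f$ is positive on the columns outside $T$, for large $M$ the form $g-Mf$ equals $1$ on the columns in $S$ and is at most $0$ on all other columns and at the origin.

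### 2.2 Unique Positive Solution

The form $f$ also certifies recovery.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, the following statements hold.*

*(a) Every $k$-sparse $x^*\ge0$ is the only nonnegative solution of $Bx=Bx^*$.*

*(b) Every nonzero $v\in\ker(B)$ has at least $k+1$ negative entries.*

*Proof.* (a) Take $S=\operatorname{supp}(x^*)$ in (2). A solution $x\ge0$ satisfies $\sum_jx_jf(B_{\bullet,j})=f(Bx^*)=0$, so it is supported in $T$. The columns indexed by $T$ are independent, hence $x=x^*$.

(b) Write $v=v^+-v^-$ with $v^\pm\ge0$ of disjoint supports. If $v^-$ were $k$-sparse, (a) would give $v^+=v^-$ and so $v=0$. □

*Remark 2.2.* The constant $2$ in Theorem 2.1 cannot be replaced by $1$. Consider the seven columns

$$u=\tfrac25(e_1+e_2+e_3),\quad w=\tfrac25(e_4+e_5+e_6),\quad e_1,\quad e_2,\quad e_3+e_4,\quad e_5,\quad e_6$$

in $\mathbb R^6$. Up to scaling, their only linear relation says that $(u+w)/2$ is the barycenter of the other five columns. So the spark is $7=\ell k+1$ for $\ell=3$, $k=2$. The points $u$ and $w$ are vertices, being the unique maximizer and minimizer of $y_3-y_4$. By the relation, they do not span an edge.

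## 3 How Far can the Bound be Rounded?

The proof in [4] asserts slightly more than Theorem 1.1, namely that nonzero null vectors have at least $\tilde\sigma/3$ negative entries. This corresponds to the range $3k<\tilde\sigma$, of which Section 2 covers everything except $3k=\tilde\sigma-1$. The assertion is based on inequality (22) of [4], according to which the support of a nonzero null vector meets at least $\tilde\sigma$ rows. Remark 2.2 shows that this does not follow from nonnegativity and the spark alone. We therefore use the geometry of the rays to cover the remaining case.

### 3.1 Spark

**Proposition 3.1.** *If the columns of a perturbed matrix $\tilde A$ are dependent, as they always are for $d\ge4$, then $\operatorname{spark}(\tilde A)\le33$.*

*Proof.* For $d=3$ there are only $27$ columns. For $d\ge4$, the $33$ voxels in

$$[3]^3\cup\big([2]\times[3]\times\{4\}\big)$$

meet only $9+11+12=32$ rays, so their columns are dependent. □

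In particular, the spark stays bounded as $d\to\infty$, contrary to the expectation expressed in [4, Sect. 6.1] and [5, Sect. 4.2].

### 3.2 Size of the Reduced System

**Proposition 3.2.** *Let $\tilde A$ be a perturbed matrix with spark $\tilde\sigma$, and let $k\ge0$ be an integer with $3k<\tilde\sigma$. Then the conclusions of Theorem 2.1 and Corollary 2.2 hold for $B=\tilde A$.*

*Proof.* The spark entered Section 2 only through the independence of the columns indexed by $T$. This is trivial if $\tilde\sigma=\infty$. Otherwise $k\le10$ by Proposition 3.1, and it suffices to show $|T|\le3k$.

Every ray that meets $T$ also meets $S$. Hence $T$ meets at most $k$ rays of each direction. Suppose that the layer $[d]^2\times\{z\}$ contains $t_z$ voxels of $T$, with $p_z$ distinct first and $q_z$ distinct second coordinates. Counting rays in the three directions gives

$$\sum_zp_z\le k,\qquad\sum_zq_z\le k,\qquad t_z\le k.$$

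If $p_z+q_z\le6$, then $t_z\le p_zq_z\le\frac14(p_z+q_z)^2\le\frac32(p_z+q_z)$. If $p_z+q_z\ge7$, then $t_z\le10<\frac32(p_z+q_z)$. Summing over $z$ yields $|T|\le3k$. □

Counting by layers is the device behind the Loomis–Whitney inequality [3].

*Remark 3.1.* The same count recovers the outward $3$-neighborliness of $P(A)$ for the unperturbed matrix [4, Cor. 4.10]. For $k=3$ we have $t_z\le\min\{p_zq_z,3\}\le p_z+q_z$, so $|T|\le6$. On the other hand, no ray meets the support of a nonzero null vector in exactly one voxel. The support therefore meets at least two layers, at least two parallel rays within each of these layers, and at least two voxels on each of these rays. Hence $\operatorname{spark}(A)\ge8$, and the columns indexed by $T$ are independent.

## 4 Conclusion

A few sparse nonnegative columns lie in a low-dimensional face of the nonnegative orthant. If the spark exceeds that dimension by at least two, this face meets the polytope in a simplex. This observation proves the neighborliness theorem of Petra and Schnörr, and unique recovery with it. All statements above concern the worst case. In particular, the bound on the spark does not conflict with the good average performance of perturbed matrices reported in [4, 5].

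## References

[1] D.L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA*, 102(27):9446–9451, 2005.

[2] M.A. Khajehnejad, A.G. Dimakis, W. Xu, and B. Hassibi. Sparse recovery of positive signals with minimal expansion. 2009. arXiv:0902.4045.

[3] L.H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 55:961–962, 1949.

[4] S. Petra and C. Schnörr. TomoPIV meets compressed sensing. *Pure Math. Appl.*, 20:49–76, 2009.

[5] S. Petra and C. Schnörr. Average case recovery analysis of tomographic compressive sensing. 2012. arXiv:1208.5894.

[6] M. Wang, W. Xu, and A. Tang. A unique "nonnegative" solution to an underdetermined system: from vectors to matrices. 2010. arXiv:1003.4778.
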